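# A short proof of the fast rates for discriminant analysis with errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples with densities $f$ and $g$ are observed through additive noise, and the set $\{f\ge g\}$ is to be estimated. Under a margin assumption and a Hölder condition on $f-g$, Loustau and Marteau (*Bernoulli* **21** (2015) 176–208) gave a minimax lower bound for this problem, and an upper bound with the same exponent for a deconvolution empirical risk minimizer. We give short proofs of both theorems. The upper bound follows from a deterministic inequality and from the pointwise bias and variance of a kernel estimator, without entropy or concentration. The lower bound uses perturbations with disjoint supports and a reference measure that does not depend on the sample sizes. A small change of this measure extends the lower bound to every margin parameter.

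## 1. Introduction

Let $X^{(1)}_1,\dots,X^{(1)}_n$ and $X^{(2)}_1,\dots,X^{(2)}_m$ be independent i.i.d. samples in $\mathbb R^d$, with unknown densities $f$ and $g$ with respect to a measure $dQ=\mu\,dx$. Fix a compact set $K$. A classifier is a Borel set $G\subset K$, whose points are assigned to the first population. Its risk
$$
R_K(G)=\frac12\Big[\int_{K\setminus G}f\,dQ+\int_G g\,dQ\Big]
$$
is smallest at $G_K^\star=\{x\in K: f(x)\ge g(x)\}$. In the errors-in-variables model, this set must be estimated from
$$
Z^{(i)}_j=X^{(i)}_j+\varepsilon^{(i)}_j ,
$$
where the errors are i.i.d., are independent of the samples, and have a known density $\eta$.

Without errors, rates faster than $n^{-1/2}$ were obtained by Mammen and Tsybakov [6] under a margin assumption. Audibert and Tsybakov [1] combined this assumption with smoothness of the regression function. Loustau and Marteau [4] treated noisy data, and proved the lower and upper bounds that are the subject of this note. Their estimator was then studied for general losses and operators in [3], and for smooth decision boundaries in [5]. In all three papers, the upper bounds rest on entropy estimates and on deviation inequalities that are uniform over the candidate classifiers.

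No uniform deviation inequality is needed for the upper bound of [4]. Up to an additive constant and a factor $-1/2$, the deconvolution empirical risk of $G$ is the integral over $G$ of a single kernel estimator. Bounding the error of this estimator under the integral sign handles all sets $G$ at once. One can then argue as Audibert and Tsybakov do for plug-in rules in [1, (1.8)]. At the bandwidth prescribed in [4], a second moment is enough to conclude.

The lower bound of [4] uses band-limited perturbations. These overlap, and much of that proof goes into controlling the level sets and the signs of their sums. We use perturbations with disjoint supports and vanishing moments. The signs are then explicit, and the margin assumption follows from the almost everywhere differentiability of a monotone function. As in [1, 4], the reduction to testing is Assouad's. The use of vanishing moments, a heavy-tailed base density and Plancherel's identity in deconvolution lower bounds goes back to Fan [2].

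Sections 2 and 3 state the two theorems, and Section 4 compares them. The proofs are in Section 5, with one Fourier estimate in the Appendix.

## 2. Lower bound

### 2.1. Model setting

We keep the assumptions of [4]. The two losses are
$$
d_\Delta(G,G')=Q(G\Delta G'),\qquad d_{f,g}(G,G')=\int_{G\Delta G'}|f-g|\,dQ ,
$$
and $d_\square$ denotes either of them. Note that $d_{f,g}(G,G^\star_K)=2[R_K(G)-R_K(G_K^\star)]$. Constants $\alpha\ge0$ and $\gamma,L,c_2,t_0>0$ are given.

**Margin assumption.** For $0<t<t_0$, we have $Q\{x\in K:|f(x)-g(x)|\le t\}\le c_2t^\alpha$.

**Noise assumption.** The density $\eta(x)=\prod_{i=1}^d\eta_i(x_i)$ is bounded, and the Fourier transforms $\mathcal F[\eta_i]$ have no zero. There are $\beta_i>1/2$ and $\mathcal C_1,\mathcal C_2,\mathcal C_3>0$ such that, for large $|t|$,
$$
\mathcal C_1|t|^{-\beta_i}\le|\mathcal F[\eta_i](t)|\le\mathcal C_2|t|^{-\beta_i},\qquad |\mathcal F[\eta_i]'(t)|\le\mathcal C_3|t|^{-\beta_i}.
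$$

Let $l$ be the largest integer strictly below $\gamma$, and let $p_{\nu,x}$ be the Taylor polynomial of order $l$ of a function $\nu$ at $x$. The class $\Sigma(\gamma,L)$ consists of the $\nu\in C^l(\mathbb R^d)$ with $|\nu(y)-p_{\nu,x}(y)|\le L\|y-x\|^\gamma$ for all $x,y$.

**Plug-in assumption.** $f-g\in\Sigma(\gamma,L)$.

We write $\mathcal F_{\rm plug}(Q)$ for the pairs of $Q$-densities that satisfy the Margin and Plug-in assumptions. Put
$$
N=n\wedge m,\quad \bar\beta=\sum_{i=1}^d\beta_i,\quad D=\gamma(2+\alpha)+d+2\bar\beta,\quad \lambda=N^{-1/D},\quad \delta=\lambda^\gamma. \tag{2.1}
$$
Both proofs turn on the identity
$$
\delta^{2+\alpha}\lambda^{d+2\bar\beta}=1/N. \tag{2.2}
$$
The rate exponent is $\tau=\gamma\alpha/D$ for $d_\Delta$ and $\tau=\gamma(\alpha+1)/D$ for $d_{f,g}$. Thus $N^{-\tau}$ equals $\delta^\alpha$ or $\delta^{1+\alpha}$, respectively.

### 2.2. Lower bound under the Plug-in assumption

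For the lower bound, $K$ is any compact set with nonempty interior. The proof in [4] works with the unit cube.

**Theorem 1.** *Under the Noise assumption, there is a probability measure $Q_0$ with a bounded Lebesgue density such that, for every $\alpha\in[0,1]$ and both losses,*
$$
\liminf_{n,m\to\infty}\ \inf_{\hat G}\ \sup_{(f,g)\in\mathcal F_{\rm plug}(Q_0)}N^{\tau}\,\mathbb E_{f,g}\,d_\square(\hat G,G_K^\star)>0 ,
$$
*where $\hat G$ ranges over all estimators based on the noisy samples. For each $\alpha>1$, the same conclusion holds with a measure $Q_0$ that depends on $\alpha$.*

The first assertion is Theorem 1 of [4]. The measure constructed there varies with $N$ and $\alpha$, whereas ours depends on neither. The second assertion concerns the range of $\alpha$ left as a conjecture in [4]. It is proved separately, in Section 5.1.4.

## 3. Upper bound

### 3.1. Estimation of $G^\star_K$

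Let $\mathcal K(u)=\prod_{j=1}^d\mathcal K_j(u_j)$ be an integrable kernel of order $l$. That is, for all $j\le d$ and $1\le k\le l$,
$$
\int\mathcal K=1,\qquad\int u_j^k\,\mathcal K(u)\,du=0,\qquad\int|u_j|^{l+1}|\mathcal K(u)|\,du<\infty .
$$

**Kernel assumption.** $\mathcal F[\mathcal K]$ is bounded and has compact support.

Set $\mathcal K_\lambda=\lambda^{-d}\mathcal K(\cdot/\lambda)$. The rescaled deconvolution kernel
$$
\mathcal K_{\eta,\lambda}=\mathcal F^{-1}\big[\mathcal F[\mathcal K](\lambda\,\cdot)/\mathcal F[\eta]\big]
$$
is bounded and satisfies $\mathcal K_{\eta,\lambda}*\eta=\mathcal K_\lambda$. The deconvolution empirical risk is
$$
R^\lambda_{n,m}(G)=\frac1{2n}\sum_{j=1}^nh_{K\setminus G,\lambda}(Z_j^{(1)})+\frac1{2m}\sum_{j=1}^mh_{G,\lambda}(Z_j^{(2)}),\qquad h_{G,\lambda}(z)=\int_G\mathcal K_{\eta,\lambda}(x-z)\,dx .
$$
In [4] the argument of the kernel is written $z-x$. For symmetric errors this only reflects $\mathcal K$. For general errors, $x-z$ is the orientation needed for the identity $\mathbb E[\mathcal K_{\eta,\lambda}(x-Z)\mid X]=\mathcal K_\lambda(x-X)$, on which [4] also relies.

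For a function $\nu$, let $G_\nu=\{x\in K:\nu(x)\ge0\}$. Call a family $\mathcal G$ of classifiers *$\delta$-rich* if, for every $(f,g)\in\mathcal F_{\rm plug}(Q)$, it contains a set $G_{\nu_0}$ with $\sup_K|\nu_0-(f-g)|\le\delta$.

### 3.2. Rate of convergence

**Theorem 2.** *Let $\alpha\ge0$, and suppose that the Noise and Kernel assumptions hold. Let $Q$ be the Lebesgue measure or, more generally, let $dQ=\mu\,dx$ with $\mu\in\Sigma(\gamma,L)$ and $\min_K\mu\ge c_0>0$. Take $\lambda$ and $\delta$ as in (2.1), and let $\hat G_{n,m}$ be a measurable minimizer of $R^\lambda_{n,m}$ over a $\delta$-rich family. Then, for both losses,*
$$
\limsup_{n,m\to\infty}\ \sup_{(f,g)\in\mathcal F_{\rm plug}(Q)}N^\tau\,\mathbb E_{f,g}\,d_\square(\hat G_{n,m},G_K^\star)<\infty .
$$

Theorem 2 of [4] is the case $\mathcal G=\{G_\nu:\nu\in\mathcal N_\delta\}$, where $\mathcal N_\delta$ is a $\delta$-net of the Hölder class in the supremum norm. The bandwidth there is the same as ours, and the mesh $(\lambda^{-\bar\beta}/\sqrt N)^{2/(d/\gamma+2+\alpha)}$ equals $\delta$ by (2.2).

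The cardinality of the net plays no role. One may even minimize over all Borel subsets of $K$, which gives a plug-in rule.

## 4. Conclusion

Theorems 1 and 2 contain the two theorems of [4], and are proved below in every dimension. We do not revisit the noise-free Corollary 1 of [4], which allows arbitrarily small bandwidths.

The two theorems have the same exponent, but they concern different reference measures. The density of $Q_0$ is not bounded below on $K$, and we do not claim that the rate $N^{-\tau}$ is attained under $Q_0$.

For $0<\alpha\le1$, no measure covered by Theorem 2 could serve in Theorem 1. Indeed, the remark closing Section 5.2 shows that for those measures a smaller bandwidth gives a rate strictly faster than $N^{-\tau}$ for $d_{f,g}$. This parallels the difference between the mild and strong density assumptions of [1].

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They depend neither on $n,m$ nor on $(f,g)$. We write $\simeq$ for equality up to such constants, and we take $N$ large throughout.

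### 5.1. Proof of Theorem 1

A translation and a dilation change only $L$ and the constants of the Noise assumption, so we may assume $[0,1]^d\subset K$. We also assume $n\le m$. The testing argument uses only points where $f\ne g$, so the other case follows by exchanging $f$ and $g$. Until Section 5.1.4, $\alpha\in[0,1]$.

#### 5.1.1. Construction of the measure and the densities

*The measure.* Let $a=\max(1,\gamma)$ and $\rho(x)=\prod_i(1+x_i^2)^{-1}$. For $u>0$, let $\langle u\rangle$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $u$, and set $\langle0\rangle=0$. Define $dQ_0=\mu\,dx$ by
$$
\mu(x)=\kappa\,\langle|x_1|\rangle^a\quad(x\in K),\qquad \mu(x)=\kappa'\rho(x)\quad(x\notin K).
$$
The constant $\kappa\in(0,1]$ will be fixed below, small enough that $Q_0(K)\le1/2$. The constant $\kappa'$ makes the total mass one, so $\kappa'\ge1/(2\pi^d)$. For all $u>0$,
$$
Q_0\{x\in K:|x_1|\le u\}\le C\kappa\,u^{a+1}. \tag{5.1}
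$$

*The cells.* Put $r=\frac12\langle\delta^{\alpha/(a+1)}\rangle\le\frac12$. Since $a\ge1$ and $a\ge\alpha\gamma$,
$$
r^{2a}\le r^{a+1}\simeq\delta^\alpha,\qquad r/\lambda\to\infty . \tag{5.2}
$$
On the slab $(r,2r)\times(0,1)^{d-1}$, the density $\mu$ is the constant $\kappa r^a$. Place in this slab $k\simeq r\lambda^{-d}$ disjoint cubes $B_j=z^j+(0,\lambda)^d$.

*The perturbations.* Fix an integer $M\ge3\gamma+d+2\bar\beta$, so that $M\ge D$. Let $\mathcal D_M$ be the space of $M$-th derivatives of functions in $C_c^\infty(0,1)$. Equivalently, it consists of the functions in $C_c^\infty(0,1)$ orthogonal to all polynomials of degree less than $M$. Take a nonzero $\varphi\in\mathcal D_M$ with $|\varphi|\le1$, and set
$$
\psi(y)=\prod_{i=1}^d\varphi(y_i),\qquad\psi_j(x)=\psi\big((x-z^j)/\lambda\big).
$$
Then $\psi_j$ is supported in $B_j$, $\int\psi_j\,dQ_0=0$, and $\max\psi>0$.

The function $u\mapsto{\rm Leb}\{y\in(0,1)^d:\psi(y)\le u\}$ is monotone, so it is differentiable at some $s\in(0,\frac12\max\psi)$. Consequently, for all $t>0$,
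$$
{\rm Leb}\{y\in(0,1)^d:|\psi(y)-s|\le t\}\le\min(1,Ct)\le Ct^\alpha. \tag{5.3}
$$

*The densities.* Let $\omega(u)$ be $u_+^\gamma$ multiplied by a smooth compactly supported cutoff that equals one for $|u|\le\max_K|x_1|$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R^d\setminus K)$. For $\sigma\in\{0,1\}^k$, define
$$
\nu_\sigma(x)=\delta\Big(s-\sum_{j=1}^k\sigma_j\psi_j(x)\Big)+\omega(|x_1|-2r)-\theta\chi(x),\qquad f_\sigma=1+b\nu_\sigma,\qquad g_0=1 .
$$
Here $\theta$ is chosen so that $\int\nu_\sigma\,dQ_0=0$. It does not depend on $\sigma$, and $|\theta|\le C$ because $\int\chi\,dQ_0\ge c$. The constant $b\in(0,1]$ is fixed next.

#### 5.1.2. Verification of the assumptions

In this step, the constants are also independent of $b$, $\kappa$ and $\alpha\in[0,1]$.

*Smoothness.* The supports of the $\psi_j$ are disjoint. Hence the derivatives of order $l$ of $\delta\sum_j\sigma_j\psi_j$ have increments at most
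$$
C\lambda^{\gamma-l}\min(1,\|x-y\|/\lambda)\le C\|x-y\|^{\gamma-l}.
$$
Also, $\omega^{(l)}$ is $(\gamma-l)$-Hölder, and $\omega(|x_1|-2r)=\omega(x_1-2r)+\omega(-x_1-2r)$. By Taylor's formula, $\nu_\sigma\in\Sigma(\gamma,C)$, and clearly $|\nu_\sigma|\le C$. Fix $b$ so small that $b\nu_\sigma\in\Sigma(\gamma,L)$ and $|b\nu_\sigma|\le1/2$. Then $f_\sigma$ and $g_0$ are $Q_0$-densities satisfying the Plug-in assumption.

*Margin.* We claim that
$$
Q_0\{x\in K:|\nu_\sigma(x)|\le t\}\le C\kappa\,t^\alpha\qquad\text{for all }t>0. \tag{5.4}
$$
Since $Q_0(K)\le C\kappa$, we may assume $t\le1$. On a cube with $\sigma_j=1$ we have $\nu_\sigma=\delta(s-\psi_j)$. By (5.2) and (5.3), these cubes contribute at most
$$
Ck\,\kappa r^a\lambda^d\,(t/\delta)^\alpha\le C\kappa\,t^\alpha .
$$
On the rest of $K$ we have $\nu_\sigma=s\delta+(|x_1|-2r)_+^\gamma$. There, $|\nu_\sigma|\le t$ forces $\delta\le t/s$ and $|x_1|\le2r+t^{1/\gamma}$. By (5.1), this part is empty or has measure at most
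$$
C\kappa\big(\delta^\alpha+t^{(a+1)/\gamma}\big)\le C\kappa\,t^\alpha .
$$
This proves (5.4). Now fix $\kappa$ so small that $C\kappa b^{-\alpha}\le c_2$ for all $\alpha\in[0,1]$. Then every pair $(f_\sigma,g_0)$ lies in $\mathcal F_{\rm plug}(Q_0)$, and $Q_0$ depends on neither $N$ nor $\alpha$.

#### 5.1.3. The testing bound

Under $f_\sigma$, an observation from the first sample has Lebesgue density $q_\sigma=(f_\sigma\mu)*\eta$. We have
$$
q_\sigma\ge\tfrac12\,\mu*\eta\ge c\rho . \tag{5.5}
$$
To see this, take a closed cube $H$ with $\int_H\eta\ge1/2$. For $x\notin K+H$,
$$
\mu*\eta(x)\ge\kappa'\int_H\rho(x-y)\eta(y)\,dy\ge c\rho(x).
$$
On the compact set $K+H$, the function $\mu*\eta$ is continuous and positive, because $\eta$ is bounded and $\mu$ is integrable and positive almost everywhere.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Then $q_\sigma-q_{\sigma'}=\pm b\kappa\delta r^a\,\psi_j*\eta$. Lemma A.1 gives $\psi_j*\eta=w+v$, with
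$$
\int w^2/\rho\le C\lambda^{d+2\bar\beta},\qquad\int|v|\le C\lambda^M .
$$
Bound $(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2$ by $(q_\sigma-q_{\sigma'})^2/q_\sigma$ where $|v|\le|w|$, and by $|q_\sigma-q_{\sigma'}|$ elsewhere. Using (5.5), (5.2), (2.2) and $M\ge D$, we obtain
$$
\int(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2\le C\delta^2r^{2a}\lambda^{d+2\bar\beta}+C\lambda^M\le C/N .
$$
Let $\mathbb P_\sigma$ be the joint law of the two samples. The law of the second sample does not depend on $\sigma$, and $n=N$. The Cauchy–Schwarz inequality therefore gives Le Cam's bound
$$
\int d\mathbb P_\sigma\wedge d\mathbb P_{\sigma'}\ge\frac12\Big(\int\sqrt{q_\sigma q_{\sigma'}}\Big)^{2n}\ge\frac12(1-C/N)^{2N}\ge c. \tag{5.6}
$$

Put $A_j=\{\psi_j>2s\}\subset B_j$ and $A=\bigcup_jA_j$, so that $Q_0(A)\simeq kr^a\lambda^d\simeq\delta^\alpha$. On $A_j$ we have $\nu_\sigma=s\delta$ if $\sigma_j=0$, and $\nu_\sigma<-s\delta$ if $\sigma_j=1$.

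Let $G_\sigma^\star$ be the Bayes set of $(f_\sigma,g_0)$, and let $\hat G$ be any estimator. A point $x\in A_j$ belongs to exactly one of $G^\star_\sigma$ and $G^\star_{\sigma'}$. Hence, by (5.6),
$$
\mathbb P_\sigma(x\in\hat G\Delta G^\star_\sigma)+\mathbb P_{\sigma'}(x\in\hat G\Delta G^\star_{\sigma'})\ge c .
$$
Averaging over $\sigma$, integrating over $A_j$ and summing over $j$ gives
$$
2^{-k}\sum_\sigma\mathbb E_\sigma\,Q_0\big(A\cap(\hat G\Delta G_\sigma^\star)\big)\ge c\,Q_0(A)\ge c\,\delta^\alpha .
$$
This is the bound for $d_\Delta$. Since $|f_\sigma-g_0|\ge bs\delta$ on $A$, it also gives the bound $c\delta^{1+\alpha}$ for $d_{f,g}$. The first assertion of Theorem 1 is proved. ∎

#### 5.1.4. Extension to $\alpha>1$

The obstacle is (5.3). We remove it by making $\mu$ small near the level $s$.

Take $a=\max(1,\alpha\gamma)$ and $M\ge D$. For a nonzero $\varphi_0\in C_c^\infty(0,2^{-M})$ with $|\varphi_0|\le1$, use the classical Prouhet–Thue–Morse signs to define
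$$
\varphi(y)=\sum_{I\subset\{1,\dots,M\}}(-1)^{|I|}\varphi_0\Big(y-\sum_{i\in I}2^{-i}\Big).
$$
This is an $M$-fold finite difference, so it lies in $\mathcal D_M$. The summands have disjoint supports. Hence every odd power of $\varphi$ has the same form and also lies in $\mathcal D_M$. Choose $s\in(0,\frac12\max\psi)$ with ${\rm Leb}\{|\psi|=s\}=0$, and put $W=(\psi^2-s^2)^{2\lceil\alpha\rceil}$. Then $0<W\le1$ almost everywhere.

For each $r\in\{\frac12,\frac14,\dots\}$, fill the slab $(r,2r)\times(0,1)^{d-1}$ with a maximal grid, possibly empty, of cubes of side $\lambda_r=(2r)^{(a+1)/(\alpha\gamma)}$. On each such cube $z+(0,\lambda_r)^d$, multiply $\mu$ by $W((x-z)/\lambda_r)$, and then readjust $\kappa'$. The new density does not depend on $N$, is positive almost everywhere, and satisfies (5.1).

Given $N$, define $r$ as before and use the cubes of the corresponding slab. Since $\lambda_r\simeq\lambda$, we may replace $(\lambda,\delta)$ by $(\lambda_r,\lambda_r^\gamma)$ at the cost of constants. The preceding proof then applies, with $\kappa$ depending on $\alpha$ and with three changes.

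1. Inequality (5.3) is replaced by $\int_{(0,1)^d}W\,\mathbf 1_{\{|\psi-s|\le t\}}\le\min(1,2t)^{2\lceil\alpha\rceil}\le(2t)^\alpha$.
2. We now have $\psi_j\mu=\kappa r^a(\psi W)((\cdot-z^j)/\lambda)$, and $\psi W$ is a fixed linear combination of odd powers of $\psi$. So $\int\psi_j\,dQ_0=0$ still holds, and Lemma A.1 applies term by term.
3. We have $Q_0(A_j)=\kappa r^a\lambda^d\int_{\{\psi>2s\}}W$, which is still of order $r^a\lambda^d$. ∎

### 5.2. Proof of Theorem 2

Write $\nu=f-g$, $S=\nu\mu$ and $\hat G=\hat G_{n,m}$, and let
$$
\mathcal E(G)=d_{f,g}(G,G^\star_K)=\int(\mathbf 1_{G_K^\star}-\mathbf 1_G)\,\nu\,dQ .
$$
On $K$, define the kernel estimator of $S$ and the resulting error in $\nu$ by
$$
\hat S(x)=\frac1n\sum_{j=1}^n\mathcal K_{\eta,\lambda}(x-Z_j^{(1)})-\frac1m\sum_{j=1}^m\mathcal K_{\eta,\lambda}(x-Z_j^{(2)}),\qquad e=\hat S/\mu-\nu .
$$

#### 5.2.1. A deterministic inequality

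By definition,
$$
R^\lambda_{n,m}(G)=R^\lambda_{n,m}(\varnothing)-\frac12\int_G(\nu+e)\,dQ .
$$
Let $G_0\in\mathcal G$. From $R^\lambda_{n,m}(\hat G)\le R^\lambda_{n,m}(G_0)$ we get
$$
\mathcal E(\hat G)-\mathcal E(G_0)=\int(\mathbf 1_{G_0}-\mathbf 1_{\hat G})\,\nu\,dQ\le\int_{\hat G\Delta G_0}|e|\,dQ .
$$
Now $2|e|\le|\nu|+(2|e|-|\nu|)_+$, and $\int_{\hat G\Delta G_0}|\nu|\,dQ\le\mathcal E(\hat G)+\mathcal E(G_0)$. Therefore
$$
\mathcal E(\hat G)\le3\,\mathcal E(G_0)+\int_K(2|e|-|\nu|)_+\,dQ . \tag{5.7}
$$
The last integral involves neither $\hat G$ nor $\mathcal G$.

#### 5.2.2. Control of the variance and the bias

We show that, for any $0<\lambda\le1$ and uniformly in $x\in K$,
$$
{\rm Var}\,e(x)\le\frac{C}{N\lambda^{d+2\bar\beta}},\qquad|\mathbb E\,e(x)|\le C\lambda^\gamma . \tag{5.8}
$$
Since $\mu\ge c_0$ on $K$, it suffices to prove these bounds for $\hat S-S$.

*Variance.* Each $\mathcal F[\eta_i]$ is continuous and has no zero, so $|\mathcal F[\eta_i](t)|\ge c(1+|t|)^{-\beta_i}$ on $\mathbb R$. Plancherel's identity and the Kernel assumption give $\|\mathcal K_{\eta,\lambda}\|_2^2\le C\lambda^{-d-2\bar\beta}$. The Lebesgue density of each observation is at most $\|\eta\|_\infty$. Hence
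$$
{\rm Var}\,\hat S(x)\le\frac2N\|\eta\|_\infty\|\mathcal K_{\eta,\lambda}\|_2^2\le\frac C{N\lambda^{d+2\bar\beta}} .
$$

*Bias.* We have $\mathbb E\hat S=\mathcal K_\lambda*S$. The product kernel $\mathcal K$ annihilates all monomials of degree $1,\dots,l$, and $\int\|u\|^\gamma|\mathcal K(u)|\,du<\infty$. It is therefore enough to find, for each $x\in K$, a polynomial $P_x$ of degree at most $l$ such that
$$
|S(x+u)-P_x(u)|\le C\|u\|^\gamma\qquad\text{for all }u\in\mathbb R^d. \tag{5.9}
$$
When $Q$ is the Lebesgue measure, this is the Plug-in assumption.

For general $\mu$, we need bounds on the lower-order derivatives, which the definition of $\Sigma(\gamma,L)$ does not provide. They come from $\int|S|\le2$ and the following consequence of the equivalence of norms in finite dimension.

> $(*)$ Suppose that a function $F$ is within $J$ of a polynomial $P$ of degree at most $2l$ on a ball $B$ of fixed radius. Then $P$ and its derivatives at the centre of $B$ are bounded by $C(J+\int_B|F|)$.

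There is a radius $r_0>0$ such that $\mu\ge c_0/2$ on every ball $B$ of that radius centred at a point $x\in K$. Then $\int_B|\nu|\le4/c_0$, so $(*)$ bounds the coefficients of $p_{\nu,x}$ uniformly. The coefficients of $p_{\mu,x}$ are bounded on $K$ by continuity. Let $P_x(u)$ be the product $p_{\nu,x}(x+u)\,p_{\mu,x}(x+u)$ with the terms of degree above $l$ removed. Then (5.9) holds for $\|u\|\le1$.

For $\|u\|>1$, put $y=x+u$. On the unit ball around $y$, the expansions at $x$ give $|\nu|+|\mu|\le C\|u\|^\gamma$. So $S$ is within $C\|u\|^\gamma$ of $p_{\nu,y}\,p_{\mu,y}$ on this ball, and $(*)$ gives $|S(y)|\le C\|u\|^\gamma$. Since also $|P_x(u)|\le C\|u\|^\gamma$, (5.9) follows.

#### 5.2.3. End of the proof

Let $\xi=e-\mathbb Ee$. By (5.8) and (2.2), we have $|\mathbb Ee|\le C\delta$ and $\mathbb E\xi^2\le C\delta^{2+\alpha}$ on $K$. Since $2|\xi|\le\delta+\xi^2/\delta$, there is a constant $C_1\ge1$ such that $2|e|\le C_1\delta+\xi^2/\delta$. Hence
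$$
(2|e|-|\nu|)_+\le C_1\delta\,\mathbf 1_{\{|\nu|\le C_1\delta\}}+\xi^2/\delta .
$$
Choose $G_0=G_{\nu_0}\in\mathcal G$ with $\sup_K|\nu_0-\nu|\le\delta$. Then $|\nu|\le\delta$ on $G_0\Delta G_K^\star$. Once $C_1\delta<t_0$, inequality (5.7) and the Margin assumption give
$$
\mathbb E\,\mathcal E(\hat G)\le4C_1\delta\,Q\{x\in K:|\nu|\le C_1\delta\}+\frac1\delta\int_K\mathbb E\xi^2\,dQ\le C\delta^{1+\alpha}.
$$
Finally,
$$
\mathbb E\,d_\Delta(\hat G,G^\star_K)\le Q\{x\in K:|\nu|\le\delta\}+\delta^{-1}\,\mathbb E\,\mathcal E(\hat G)\le C\delta^\alpha .
$$
This proves Theorem 2. ∎

**Remark.** We justify the claim made in Section 4. Let $0<\alpha'<\alpha\le1$. Minimize over all Borel subsets of $K$, now with the bandwidth $\lambda=N^{-1/(2\gamma+d+2\bar\beta)}$. Then (5.8) gives $\mathbb Ee^2\le C\lambda^{2\gamma}$, and the Margin assumption gives $\int_K|\nu|^{-\alpha'}dQ\le C$. Moreover,
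$$
(2|e|-|\nu|)_+\le\min\big(2|e|,\,e^2/|\nu|\big)\le2|e|^{1+\alpha'}|\nu|^{-\alpha'} .
$$
Taking $G_0=G^\star_K$ in (5.7), we obtain $\mathbb E\,\mathcal E(\hat G)\le CN^{-\gamma(1+\alpha')/(2\gamma+d+2\bar\beta)}$. For $\alpha'$ close to $\alpha$, this is $o(N^{-\gamma(1+\alpha)/D})$.

## Appendix

The Noise assumption controls $\mathcal F[\eta_i]'$ only at high frequencies. The following lemma therefore separates off the low frequencies, which the vanishing moments make negligible. Recall that $\rho(x)=\prod_i(1+x_i^2)^{-1}$.

**Lemma A.1.** *Suppose that the Noise assumption holds. Let $M\ge1+\max_i\beta_i$ be an integer and let $\varphi\in\mathcal D_M$. For $0<\lambda\le1$ and $z\in[0,1]^d$, put $\Psi(x)=\prod_i\varphi((x_i-z_i)/\lambda)$. Then $\Psi*\eta=w+v$, where*
$$
\int w^2/\rho\le C\lambda^{d+2\bar\beta},\qquad\int|v|\le C\lambda^M ,
$$
*and $C$ depends on neither $\lambda$ nor $z$.*

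*Proof.* Suppose that the bounds of the Noise assumption hold for $|t|\ge T>0$. Take a real Schwartz function $\zeta$ with $\mathcal F[\zeta]=1$ on $[-2T,2T]$. Define
$$
\varphi_i=\varphi((\cdot-z_i)/\lambda),\qquad v_i=\varphi_i*\zeta*\eta_i,\qquad w_i=\varphi_i*\eta_i-v_i ,
$$
and put $w(x)=\prod_iw_i(x_i)$ and $v=\Psi*\eta-w$.

Write $\varphi=\Phi^{(M)}$ with $\Phi\in C_c^\infty(0,1)$. Moving the $M$ derivatives onto $\zeta$ gives
$$
\|v_i\|_1\le\lambda^{M+1}\|\Phi\|_1\|\zeta^{(M)}\|_1 .
$$
In particular $\|w_i\|_1\le C$. Every term in the expansion of $v=\prod_i(w_i+v_i)-\prod_iw_i$ contains some factor $v_i$. Hence $\|v\|_1\le C\lambda^M$.

Next, $\mathcal F[w_i](t)=\Lambda_i(t)\,\lambda e^{\mathrm iz_it}\mathcal F[\varphi](\lambda t)$, where $\Lambda_i=(1-\mathcal F[\zeta])\mathcal F[\eta_i]$. The function $\Lambda_i$ vanishes on $[-2T,2T]$, is differentiable, and satisfies $|\Lambda_i(t)|+|\Lambda_i'(t)|\le C|t|^{-\beta_i}$. Plancherel's identity and a change of variable give
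$$
\int(1+x^2)\,w_i(x)^2\,dx=\frac1{2\pi}\int\big(|\mathcal F[w_i]|^2+|\mathcal F[w_i]'|^2\big)\le C\lambda^{1+2\beta_i}\int\frac{|\mathcal F[\varphi](t)|^2+|\mathcal F[\varphi]'(t)|^2}{|t|^{2\beta_i}}\,dt .
$$
The last integral is finite, because $\mathcal F[\varphi]$ is a Schwartz function with a zero of order at least $M\ge\beta_i+1$ at the origin. Multiplying over $i$ completes the proof. ∎

## References

[1] Audibert, J.-Y. and Tsybakov, A.B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

[2] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

[3] Loustau, S. (2013). Inverse statistical learning. *Electron. J. Statist.* **7** 2065–2097. Preprint version: Statistical learning with indirect observations, arXiv:1201.6115.

[4] Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli* **21** 176–208. arXiv:1201.3283.

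[5] Loustau, S. and Marteau, C. (2013). Noisy classification with boundary assumptions. arXiv:1307.3369.

[6] Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.
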